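\documentclass{article}
\usepackage[total={6.5in,8.75in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\overline{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Ln}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\sign}{sign}

\title{Distributed Sign Momentum with Local Steps:\\ Convergence at Any Momentum and the Exact Error Floor}
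\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed sign momentum, each of $n$ workers takes $\tau$ local steps, and the model then moves along the sign of a global momentum with coefficient $\beta$. For general noise, existing guarantees for the exact sign contain an error of order $B^{-1/2}$, where $B=n\tau/(1-\beta)$. They therefore need $1-\beta\asymp T^{-1/2}$ to reach the rate $T^{-1/4}$ in $T$ rounds. We analyze the unmodified method for generic base optimizers and all momentum coefficients. Suppose the local steps are SGD, and the noise has $p\in[2,\infty]$ moments and H\"older continuous standard deviations, as it does when the sample losses are smooth. We bound the $\ell_1$ gradient norm by
$O\big((n\tau T)^{-1/4}+((1-\beta)T)^{-1/2}+B^{-3/4+1/(2p)}\big)$, with no symmetry assumption. A lower bound, valid for every learning rate schedule, matches the last term up to a universal constant. For bounded noise, accuracy $\epsilon$ is thus attainable exactly when $B\gtrsim\epsilon^{-4/3}$, in place of $\epsilon^{-2}$. The rate $T^{-1/4}$ persists up to $1-\beta\asymp T^{-1/3}$ and no further.
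\end{abstract}

\section{Introduction}
Consider $n$ workers that cooperate to solve
\begin{align}\label{eq:problem}
\min_{\x\in\R^d} f(\x):=\frac1n\sum_{i=1}^n f_i(\x),\qquad f_i(\x):=\E_{\bxi\sim\mathcal D_i}f_i(\x,\bxi),
\end{align}
where each $f_i$ is smooth and possibly nonconvex, and only worker $i$ can sample from $\mathcal D_i$. When synchronization is slow, the workers can run $\tau$ steps of a base optimizer between communications and pass their average displacement to a global momentum method, as in SlowMo \citep{slowmo}. \citet{source} use the sign momentum update of Lion \citep{lion} for the global step, and report that it improves on SlowMo in GPT-2 pre-training.

Their analysis has two parts, both for equal momentum coefficients and no weight decay. Their Theorems 1 and 2 allow any coefficient $\beta$, but replace the sign by a randomized operator with linear expectation. Their Theorem 3 concerns the exact sign with local SGD and bounded stochastic gradients, and states an $O(T^{-1/4})$ rate for $1-\beta=T^{-1/2}$. Their experiments use the exact sign with fixed coefficients, and they leave convergence of the exact sign for other parameters as an open direction.

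Later work on sign momentum has weakened the assumptions and improved the dependence on $n$ and $d$, but has kept the restriction on $\beta$. These proofs charge the method for the whole distance between the momentum and the gradient. The momentum averages about $B=n\tau/(1-\beta)$ samples, so the bounds contain a term of order $B^{-1/2}$ that no learning rate can reduce. Yet noise that is symmetric only slows a sign method down, and an average of many samples is nearly symmetric. This leads us to ask:
\begin{center}
\textit{For a given momentum, how accurately and how fast does the exact sign method solve \eqref{eq:problem}?}
\end{center}

\subsection{Contributions}
We find the order of the limiting error, which we call the \emph{floor}. Table \ref{tab:summary} summarizes the exponents.
\begin{enumerate}[label=(\alph*)]
\item Theorem \ref{thm:generic} covers the exact sign with a generic base optimizer, any $\beta_1,\beta_2\in[0,1)$, and weight decay. It does not need bounded update directions.
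\item For local SGD on heterogeneous data, Theorem \ref{thm:sgd} gives the leading term $\sqrt d\,(L\Delta\sigma^2/(n\tau T))^{1/4}$, with linear speedup in $n$ and $\tau$. The floor has order $B^{-3/4+1/(2p)}$ when the noise has $p$ moments. For every $p>2$ this is polynomially smaller than $B^{-1/2}$.
\item Theorem \ref{thm:lower} shows that the floor is exact in $B$, in the dimension and in the noise parameters. One convex instance with additive noise works for all learning rate schedules and all $T$.
\item The smaller floor uses a continuity condition on the noise variance, which holds for additive noise and for smooth sample losses. Proposition \ref{prop:continuity} shows that this condition cannot be dropped.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & Floor & $B$ for accuracy $\epsilon$ & Largest $1-\beta$ for rate $T^{-1/4}$\\ \hline
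Earlier upper bounds, any $p\ge2$ & $B^{-1/2}$ & $\epsilon^{-2}$ & $T^{-1/2}$\\ \hline
This paper, $p$ moments (tight) & $B^{-\frac{3p-2}{4p}}$ & $\epsilon^{-\frac{4p}{3p-2}}$ & $T^{-\frac{p}{3p-2}}$\\ \hline
This paper, bounded noise (tight) & $B^{-3/4}$ & $\epsilon^{-4/3}$ & $T^{-1/3}$\\ \hline
\end{tabular}
\caption{Orders for the exact sign under the conditions of Theorem \ref{thm:sgd}. The last column holds $n\tau$ fixed.}
\label{tab:summary}
\end{table}

\subsection{Related work}
\textit{Sign momentum and Lion}. \citet{bern18} analyze signSGD and its momentum version with growing batches. \citet{sun23} obtain $O(T^{-1/4})$ with a constant batch, and \citet{jiang25a} sharpen their bound. \citet{dong24} treat Lion, and \citet{yu26} allow generalized smoothness and noise with $p\le2$ moments. \citet{tao26} prove matching upper and lower bounds under bounded variance when $\beta$ is tuned to $T$. With a constant batch and finite variance, these upper bounds take $1-\beta\asymp T^{-1/2}$. We do not change the tuned exponent $1/4$. We determine how much momentum it requires, and what error remains with less.

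\textit{Distributed methods}. Without local steps, \citet{jiang25b} prove $O(\sqrt d\,(nT)^{-1/4})$ for distributed Lion with $1-\beta_2\asymp\sqrt{n/T}$. \citet{takezawa25} and \citet{zhang25} study federated methods whose local steps are normalized. We study the method of \citet{source}, which takes the sign only after averaging.

\textit{Shape of the noise}. Without momentum, symmetry assumptions allow signSGD to converge with small batches \citep{bern19,sr21,sreckovic25}. The progress measure $g^2/(|g|+s)$ used below comes from the first two of these papers. \citet{chen20} relate the bias of sign methods to the gap between mean and median, and \citet{kari19} use rare large gradients to make signSGD fail. \citet{bern18} suggest using the Berry--Esseen theorem to find a sufficient batch size. The closest result in that direction is Lemma 3 of \citet{sr21}. It shows that a mini-batch sign is correct with probability above $1/2$ once the batch exceeds a threshold of order $1/|\partial_jf(\x)|$. That threshold diverges whenever one partial derivative approaches zero, and momentum is not covered. Our batch is fixed, so some coordinates do move the wrong way, and their effect on the others sets the floor.

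\section{Distributed sign momentum}
Algorithm \ref{alg} is the method of \citet{source}. We write $\x_t$ for the synchronized model. The sign acts coordinatewise, with $\sign(0)=0$.

\begin{algorithm}[ht]
\caption{Distributed sign momentum \citep{source}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\x_0$; learning rates $\gamma,\eta>0$; $\beta_1,\beta_2\in[0,1)$; weight decay $\lambda\ge0$; $\bm m_0=\bm 0$.
\FOR{$t=0,\dots,T-1$}
\STATE Worker $i$ sets $\x^{(i)}_{t,0}=\x_t$ and runs $\x^{(i)}_{t,k+1}=\x^{(i)}_{t,k}-\gamma\bm d^{(i)}_{t,k}$ for $k=0,\dots,\tau-1$.
\STATE $\bm p_t=\frac1\gamma\big(\x_t-\frac1n\sum_i\x^{(i)}_{t,\tau}\big)$
\STATE $\bu_{t+1}=\beta_1\bm m_t+(1-\beta_1)\bm p_t$
\STATE $\x_{t+1}=\x_t-\eta\gamma\,(\sign(\bu_{t+1})+\lambda\x_t)$
\STATE $\bm m_{t+1}=\beta_2\bm m_t+(1-\beta_2)\bm p_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textit{Effective batch size}. Unrolling the recursion gives $\bu_{t+1}=\sum_{r=0}^tw_{t-r}\bm p_r$, where $w_0=1-\beta_1$ and $w_k=\beta_1(1-\beta_2)\beta_2^{k-1}$ for $k\ge1$. The weights $w_0,w_1,\dots$ sum to one. Put
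\begin{align*}
N=n\tau,\quad h=\eta\gamma,\quad H=\Big\lceil\frac1{1-\beta_2}\Big\rceil,\quad
B=\frac N{1-\beta_2},\quad B_2=\frac N{\sum_kw_k^2},\quad B_\infty=\frac N{\max_kw_k}.
\end{align*}
We always have $B_2\ge B_\infty\ge1$. If $\beta_1=\beta_2$, then $B=B_\infty\le B_2\le2B$.

\textit{Weight decay}. With $\lambda>0$, Lion solves \eqref{eq:problem} over the box $\lambda\|\x\|_\infty\le1$ \citep{chenlion}. Following \citet{dong24}, we measure stationarity on this box by
\[
\cG(\x)=\|\nabla f(\x)\|_1+\lambda\langle\x,\nabla f(\x)\rangle\ \ge0 .
\]
For $\lambda=0$ this is the $\ell_1$ gradient norm.

\section{Convergence analysis}
Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants, which may change from line to line and do not depend on $p$. All proofs are in Appendix \ref{app}.

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz and $f(\x_0)-\inf f\le\Delta$, where $L,\Delta>0$.
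\end{assumption}

Number the $N$ local steps $(k,i)$ of a round by $\ell=1,\dots,N$ in lexicographic order. Let $\E_{t,\ell}$ denote expectation given the history before step $\ell$ of round $t$. We write
\begin{align}\label{eq:split}
\frac{\bm p_t}{\tau}=\nabla f(\x_t)+\bm b_t+\frac1N\sum_{\ell=1}^N\bz_{t,\ell},
\end{align}
where $\bz_{t,\ell}$ is revealed at step $(t,\ell)$, satisfies $\E_{t,\ell}\bz_{t,\ell}=\bm0$, and $\bm b_t$ is the remainder. Any such decomposition may be used. Every base optimizer with integrable directions has one, namely $\bz_{t,\ell}=\bm d^{(i)}_{t,k}-\E_{t,\ell}\bm d^{(i)}_{t,k}$.

\begin{assumption}\label{as:noise}
There are $\sigma>0$, $p\in[2,\infty]$ and $\kappa\ge1$ such that, almost surely,
\[
\E_{t,\ell}\|\bz_{t,\ell}\|^2\le\sigma^2,\qquad
\Big(\frac1d\sum_{j=1}^d\E_{t,\ell}\big|[\bz_{t,\ell}]_j\big|^p\Big)^{1/p}\le\frac{\kappa\sigma}{\sqrt d}.
\]
For $p=\infty$, the second condition means $\|\bz_{t,\ell}\|_\infty\le\kappa\sigma/\sqrt d$.
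\end{assumption}

The case $p=2$, $\kappa=1$ is just bounded variance. \citet{source} assume $\|\bm d^{(i)}_{t,k}\|\le R$, which gives $\sigma\le R$, $p=\infty$ and $\kappa=2R\sqrt d/\sigma$. When the noise is spread evenly over the coordinates, $\kappa$ does not grow with $d$. Our bounds use the quantities
\begin{align}\label{eq:SQ}
S=\sqrt d\,\sigma B_2^{-1/2},\qquad Q=\kappa\sqrt d\,\sigma B_\infty^{-1+1/p},\qquad F=\min\{S,\sqrt{SQ}\}.
\end{align}
Here $S$ bounds the noise in the momentum and is the floor in earlier analyses, while $Q$ will bound the effect of its departure from a Gaussian.

\subsection{Generic base optimizer}
We keep the sign in the algorithm and bound its progress from below by a regular function. Fix a smooth, odd, nondecreasing $\psi$ with $\psi(y)=1$ for $y\ge1/2$. With $G$ a standard Gaussian, define
\[
\Phi(g,z)=|g|\,\psi\Big(\frac12+\frac zg\Big),\qquad \Phi(0,z)=0,\qquad K(g,z,s)=\E_G\,\Phi(g,z+sG)\quad(s\ge0).
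\]

\begin{lemma}\label{lm:minorant}
With the convention $0/0=0$:
\begin{enumerate}[label=(\roman*)]
\item $\Phi(g,z)\le g\sign(g+z)$, $|\Phi(g,z)|\le|g|$, and $\Phi$ is $C$-Lipschitz on $\R^2$;
\item $K(g,0,s)\ge c\,g^2/(|g|+s)$;
\item $|\partial_z^3K(g,z,s)|\le C|g|\,(g^2+s^2)^{-3/2}$ for $g\ne0$.
\end{enumerate}
\end{lemma}

Let $\bv_{t,\ell}$ be the vector of conditional standard deviations, $[\bv_{t,\ell}]_j=(\E_{t,\ell}[\bz_{t,\ell}]_j^2)^{1/2}$. For $t<0$, let $\bv_{t,\ell}$ be any deterministic nonnegative vectors of norm at most $\sigma$. The base optimizer enters through its bias and the variation of its noise level:
\[
b=\frac1T\sum_{t=0}^{T-1}\E\|\bm b_t\|_1,\qquad
\omega^2=\max_{1\le q\le H}\ \frac1{NT}\sum_{t=0}^{T-1}\sum_{\ell=1}^N\E\|\bv_{t,\ell}-\bv_{t-q,\ell}\|^2 .
\]

\begin{theorem}\label{thm:generic}
Suppose that Assumptions \ref{as:smooth} and \ref{as:noise} hold, $h\lambda\le1$ and $\lambda\|\x_0\|_\infty\le1$. Put
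\[
\cE=\frac\Delta{hT}+dLhH+b,\qquad Q'=Q+\omega\sqrt{d/B_2},\qquad\theta=\min\{1,\lambda(\|\x_0\|_\infty+hT)\}.
\]
Then, for all $\beta_1,\beta_2\in[0,1)$ and $T\ge1$, Algorithm \ref{alg} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\,\cG(\x_t)\le C\Big(\cE+\sqrt{S\cE}+\theta S+\min\{S,\sqrt{SQ'}\}\Big).
\]
\end{theorem}

\begin{remark}
The usual argument gives $O(\cE+S)$; see \eqref{eq:classical}. Theorem \ref{thm:generic} is never worse than this, up to a constant, and it is of smaller order when $\cE,Q'\ll S$ and $\theta\ll1$. The main difficulty is that $\x_t$ depends on the same noise that fills the momentum. A central limit theorem for $\bu_{t+1}$ alone therefore does not control $\langle\nabla f(\x_t),\sign(\bu_{t+1})\rangle$. We separate the two factors one block of $H$ rounds at a time, and no logarithmic factor is lost.
\end{remark}

\subsection{SGD as the base optimizer}
Now let $\bm d^{(i)}_{t,k}=\nabla f_i(\x^{(i)}_{t,k},\bxi^{(i)}_{t,k})$, with independent samples. Let $\bv_i(\x)$ be the vector of standard deviations of the coordinates of $\nabla f_i(\x,\bxi)$.

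\begin{theorem}\label{thm:sgd}
Suppose that Assumption \ref{as:smooth} holds and that, for all $i,\x,\y$:
\begin{enumerate}[label=(\alph*)]
\item $\nabla f_i(\x,\bxi)-\nabla f_i(\x)$ has mean zero and obeys the moment bounds of Assumption \ref{as:noise};
\item $\frac1n\sum_i\|\nabla f_i(\x)-\nabla f(\x)\|^2\le\delta^2$;
\item $\|\bv_i(\x)-\bv_i(\y)\|^2\le2\sigma L\|\x-\y\|$.
\end{enumerate}
Let $\lambda=0$ and $(1-\beta_1)^2\le1-\beta_2$. Put $\cE_0=\sqrt{dL\Delta H/T}$ and choose
\[
\gamma\le\frac1{\sqrt d\,L\tau}\min\Big\{\frac1{32},\frac{\cE_0}{\delta+\sigma+S}\Big\},\qquad \eta\gamma=\sqrt{\frac{\Delta}{dLHT}}.
\]
Then, for every $T\ge1$,
\begin{align}\label{eq:sgd}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\x_t)\|_1\le C\bigg[\sqrt d\Big(\frac{L\Delta\sigma^2}{n\tau T}\Big)^{1/4}+\sqrt{\frac{dL\Delta}{(1-\beta_2)T}}+F\bigg].
\end{align}
Without (c), the same bound holds with $S$ in place of $F$.
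\end{theorem}

\begin{remark}
Condition (c) is trivial for additive noise. It also holds if $\E\|\nabla f_i(\x,\bxi)-\nabla f_i(\y,\bxi)\|^2\le L^2\|\x-\y\|^2$. Indeed, the triangle inequality in $L^2$ then gives $\|\bv_i(\x)-\bv_i(\y)\|\le L\|\x-\y\|$, and this norm is also at most $2\sigma$. A uniform bound $R$ on the stochastic gradients implies (b) with $\delta=R$. The momentum condition covers every $\beta_1=\beta_2$, as well as the pair $(0.95,0.98)$ in the experiments of \citet{source}. For fixed momentum and large $T$, the largest admissible $\gamma$ has order $T^{-1/2}$, and the corresponding $\eta$ does not depend on $T$.
\end{remark}

\begin{remark}
Some restriction on $\gamma$ is needed. Theorem 3 of \citet{source} is stated without one, because its proof bounds the local drift by $\eta kR$ where the update gives $\gamma kR$. To see the effect, take $d=1$, $n=\tau=2$, $\lambda=0$ and no noise, with $f_1'(x)=1+\max\{-1,\min\{1,x\}\}$ and $f_2'=-1$. Let $\gamma\le1$ and $x_0=\gamma/(2-\gamma)$. The first worker uses the directions $1+x_0$ and $1-x_0$, and the second uses $-1$ twice. Hence the model never moves, although $f'(x_0)=x_0/2>0$. We therefore compare with that theorem for suitably small $\gamma$.
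\end{remark}

\subsection{Lower bounds}
Define
\[
F_p(B)=\sqrt d\,\sigma\min\Big\{B^{-1/2},\ \sqrt\kappa\,B^{-\frac34+\frac1{2p}}\Big\}.
\]
If $1-\beta_1\le\nu(1-\beta_2)$ with $\nu\ge1$, then $B_2\ge B_\infty\ge B/\nu$, and so $F\le\nu^{3/4}F_p(B)$. Equal coefficients have $\nu=1$, and the pair $(0.95,0.98)$ has $\nu=2.5$. The next theorem matches this floor.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$, $\lambda=0$, and any $n,\tau,\beta_1,\beta_2,L,\Delta,\sigma,\kappa,p$ as above. There is a convex instance with identical workers and additive noise, satisfying Assumption \ref{as:smooth} and conditions (a)--(c), with the following property. For all deterministic positive schedules $(\gamma_t),(\eta_t)$ and every $t\ge0$, Algorithm \ref{alg} with local SGD has
\[
\E\|\nabla f(\x_t)\|_1\ge c\min\big\{\sqrt{dL\Delta},\,F_p(B)\big\}.
\]
The stochastic gradients of the instance are uniformly bounded.
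\end{theorem}

The minimum with $\sqrt{dL\Delta}$ cannot be removed, since $\|\nabla f(\x_0)\|_1\le\sqrt{2dL\Delta}$.

\begin{remark}
The exponent $3/4$ has a simple informal explanation. Rare bounded spikes can make a coordinate with slope $1/B$ move uphill at full speed, so that $f$ increases at rate $1/B$. A second coordinate, with slope $g$ and symmetric noise of unit size, moves downhill only at speed $g\sqrt B$, so that $f$ decreases at rate $g^2\sqrt B$. If the objective couples the two, they balance at $g\asymp B^{-3/4}$. The floor is thus larger than the mean--median gap of either coordinate.
\end{remark}

\begin{corollary}\label{cor}
Fix $d\ge2$ and $L,\Delta,\sigma,\kappa,\delta,p$, and let $\beta_1=\beta_2$ and $\lambda=0$. Let $\mathrm{Err}$ be the infimum over $\gamma,\eta$ of the worst-case left side of \eqref{eq:sgd}, over instances satisfying Assumption \ref{as:smooth} and (a)--(c). Up to constants depending only on the fixed quantities,
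\[
B^{-\frac{3p-2}{4p}}\ \lesssim\ \mathrm{Err}\ \lesssim\ (NT)^{-1/4}+\sqrt{B/(NT)}+B^{-\frac{3p-2}{4p}}.
\]
In particular, in the range $B=O(\sqrt{NT})$,
\[
\mathrm{Err}=O\big((NT)^{-1/4}\big)\quad\text{if and only if}\quad B=\Omega\big((NT)^{p/(3p-2)}\big).
\]
\end{corollary}

This follows from Theorems \ref{thm:sgd} and \ref{thm:lower}, because for $B\ge1$ the ratio of $F_p(B)$ to $\sqrt d\,\sigma B^{-(3p-2)/(4p)}$ lies in $[1,\sqrt\kappa]$.

\begin{remark}
A bound of the form $O(\cE+S)$ gives the rate $(NT)^{-1/4}$ only at $B\asymp\sqrt{NT}$. For bounded noise, Corollary \ref{cor} extends this to $(NT)^{1/3}\lesssim B\lesssim(NT)^{1/2}$. With $N$ fixed and $1-\beta=T^{-1/3}$, the guarantee improves from $T^{-1/6}$ to $T^{-1/4}$. With $\beta$ fixed, the rate $(NT)^{-1/4}$ continues until $T\asymp N^2$, whereas the earlier bounds stop improving at $T\asymp N$.
\end{remark}

\section{Conclusion and Discussions}
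We have bounded the error of distributed sign momentum with the exact sign for generic base optimizers and all momentum coefficients. For local SGD under the conditions of Theorem \ref{thm:sgd}, with $1-\beta_1=O(1-\beta_2)$, the worst-case floor is $F_p(B)$ up to a constant. This determines how small the momentum and the number of samples per round can be.

Three questions remain. Our bounds on the floor do not match when $1-\beta_1\gg1-\beta_2$. We have no lower bound for the weight decay term $\theta S$. Finally, Theorem \ref{thm:generic} applies to adaptive base optimizers such as AdamW, but we have not shown that their bias $b$ is small.

\begin{thebibliography}{99}
\bibitem[Bernstein et~al.(2018)]{bern18} J.~Bernstein, Y.-X. Wang, K.~Azizzadenesheli, and A.~Anandkumar. signSGD: Compressed optimisation for non-convex problems. \emph{ICML}, 2018.
\bibitem[Bernstein et~al.(2019)]{bern19} J.~Bernstein, J.~Zhao, K.~Azizzadenesheli, and A.~Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. \emph{ICLR}, 2019.
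\bibitem[Bolthausen(1982)]{bolt82} E.~Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Annals of Probability}, 10, 1982.
\bibitem[Chen et~al.(2020)]{chen20} X.~Chen, T.~Chen, H.~Sun, Z.~S. Wu, and M.~Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. \emph{NeurIPS}, 2020.
\bibitem[Chen et~al.(2023)]{lion} X.~Chen, C.~Liang, D.~Huang, E.~Real, et~al. Symbolic discovery of optimization algorithms. \emph{NeurIPS}, 2023.
\bibitem[Chen et~al.(2024)]{chenlion} L.~Chen, B.~Liu, K.~Liang, and Q.~Liu. Lion secretly solves a constrained optimization: As Lyapunov predicts. \emph{ICLR}, 2024.
\bibitem[Dong et~al.(2024)]{dong24} Y.~Dong, H.~Li, and Z.~Lin. Convergence rate analysis of LION. arXiv preprint, 2024.
\bibitem[Jiang et~al.(2025)]{jiang25a} W.~Jiang, D.~Yu, S.~Yang, W.~Yang, Z.~Li, and L.~Zhang. Better convergence guarantees for sign-based momentum methods. arXiv:2507.12091, 2025.
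\bibitem[Jiang and Zhang(2025)]{jiang25b} W.~Jiang and L.~Zhang. Convergence analysis of the Lion optimizer in centralized and distributed settings. arXiv:2508.12327, 2025.
\bibitem[Karimireddy et~al.(2019)]{kari19} S.~P. Karimireddy, Q.~Rebjock, S.~Stich, and M.~Jaggi. Error feedback fixes signSGD and other gradient compression schemes. \emph{ICML}, 2019.
\bibitem[Lov\'asz and Vempala(2007)]{lv07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.
\bibitem[R\"ollin(2018)]{rollin18} A.~R\"ollin. On quantitative bounds in the mean martingale central limit theorem. \emph{Statistics \& Probability Letters}, 138, 2018.
\bibitem[Safaryan and Richt\'arik(2021)]{sr21} M.~Safaryan and P.~Richt\'arik. Stochastic sign descent methods: New algorithms and better theory. \emph{ICML}, 2021. arXiv:1905.12938.
\bibitem[Sre\'ckovi\'c et~al.(2025)]{sreckovic25} T.~Sre\'ckovi\'c, J.~Geiping, and A.~Orvieto. Is your batch size the problem? Revisiting the Adam-SGD gap in language modeling. arXiv:2506.12543, 2025.
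\bibitem[Sun et~al.(2023)]{sun23} T.~Sun, Q.~Wang, D.~Li, and B.~Wang. Momentum ensures convergence of signSGD under weaker assumptions. \emph{ICML}, 2023.
\bibitem[Takezawa et~al.(2025)]{takezawa25} Y.~Takezawa, A.~Koloskova, X.~Jiang, and S.~U. Stich. FedMuon: Federated learning with bias-corrected LMO-based optimization. arXiv:2509.26337, 2025.
\bibitem[Tao et~al.(2026)]{tao26} H.~Tao, D.~Yu, D.~Zou, and L.~Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
\bibitem[Wang et~al.(2019)]{slowmo} J.~Wang, V.~Tantia, N.~Ballas, and M.~Rabbat. SlowMo: Improving communication-efficient distributed SGD with slow momentum. arXiv:1910.00643, 2019.
\bibitem[D.~Yu et~al.(2026)]{yu26} D.~Yu, H.~Tao, Y.~Wan, L.~Luo, and L.~Zhang. Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425, 2026.
\bibitem[S.~Yu et~al.(2024)]{source} S.~Yu, D.~Zhou, C.~Xie, A.~Xu, Z.~Zhang, X.~Liu, and S.~Kar. Distributed sign momentum with local steps for training Transformers. arXiv:2411.17866, 2024; revised March 2025.
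\bibitem[Zhang and Gao(2025)]{zhang25} X.~Zhang and H.~Gao. On provable benefits of Muon in federated learning. arXiv:2510.03866, 2025.
\end{thebibliography}

\appendix
\section{Additional proofs}\label{app}
We write $\Av X_t=\frac1T\sum_{t=0}^{T-1}\E X_t$, $\Ln X=(\E X^2)^{1/2}$ and $\Gamma=\Av\|\nabla f(\x_t)\|_1$. For $r<0$ we set $\x_r=\x_0$.

\subsection{Proof of Theorem \ref{thm:generic}}
\subsubsection{Proof of Lemma \ref{lm:minorant}}
\begin{proof}
(i) Clearly $|\Phi|\le|g|$. For $g\ne0$ we have $g\sign(g+z)=|g|\sign(1+z/g)$. This equals $|g|$ if $z/g>-1$, and otherwise $\Phi(g,z)=-|g|$. This proves the first inequality. Since $\psi'(1/2+y)$ vanishes for $y\notin[-1,0]$, we have $|\partial_z\Phi|\le\|\psi'\|_\infty$ and $|\partial_g\Phi|\le1+\|\psi'\|_\infty$ for $g\ne0$. As $\Phi$ is continuous across $g=0$, it is Lipschitz.

(ii) Let $g\ne0$ and $Y=sG/g$. Since $Y$ is symmetric and $\psi$ is odd,
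\[
K(g,0,s)=\tfrac12|g|\,\E\big[\psi(Y+\tfrac12)-\psi(Y-\tfrac12)\big].
\]
The integrand is nonnegative, and it is at least $1$ when $|Y|\le1/2$. This event has probability at least $c|g|/(|g|+s)$.

(iii) Differentiating $\Phi$ three times gives the bound $C/g^2$. Differentiating the Gaussian density instead gives $C|g|/s^3$. Take the smaller of the two.
\end{proof}

\subsubsection{Descent lemma}
Define $\bm z_t=\sum_{r=0}^t\frac{w_{t-r}}N\sum_\ell\bz_{r,\ell}$ and $\bm e_t=\bu_{t+1}/\tau-\nabla f(\x_t)-\bm z_t$.

\begin{lemma}\label{lm:descent}
For $t<T$ we have $\lambda\|\x_t\|_\infty\le\theta$ and $\|\x_{t+1}-\x_t\|\le2h\sqrt d$. Moreover,
\begin{gather}
\Av\langle\nabla f(\x_t),\sign(\bu_{t+1})+\lambda\x_t\rangle\le2\cE,\qquad \Av\|\bm e_t\|_1\le3\cE,\label{eq:descent}\\
\Av\,\cG(\x_t)\le8\cE+2S.\label{eq:classical}
\end{gather}
\end{lemma}
\begin{proof}
The first two claims follow by induction from $\|\x_{t+1}\|_\infty\le(1-h\lambda)\|\x_t\|_\infty+h$. In particular, $\Gamma$ is finite. Smoothness gives
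\[
f(\x_{t+1})\le f(\x_t)-h\langle\nabla f(\x_t),\sign(\bu_{t+1})+\lambda\x_t\rangle+2dLh^2,
\]
and summing over $t$ proves the first part of \eqref{eq:descent}. By \eqref{eq:split} and $\sum_{k>t}w_k=\beta_1\beta_2^t$,
\[
\bm e_t=\sum_{k\ge0}w_k\big(\nabla f(\x_{t-k})-\nabla f(\x_t)\big)+\sum_{r=0}^tw_{t-r}\bm b_r-\beta_1\beta_2^t\nabla f(\x_0).
\]
The first term has $\ell_1$ norm at most $2dLh\sum_kkw_k\le2dLhH$. The second contributes at most $b$ to $\Av\|\bm e_t\|_1$. For the third, use $\|\nabla f(\x_0)\|^2\le2L\Delta$ and $\frac1T\sum_t\beta_2^t\le\min\{1,H/T\}\le\sqrt{H/T}$. It contributes at most $\sqrt{2dL\Delta H/T}\le\Delta/(hT)+dLhH$. This proves \eqref{eq:descent}.

Orthogonality of martingale differences gives $\E\|\bm z_t\|_1\le S$. Now \eqref{eq:classical} follows from \eqref{eq:descent} and the inequality $g\sign(g+z)\ge|g|-2|z|$, as in \citet{sun23}.
\end{proof}

\subsubsection{Three scalar lemmas}
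The first lemma is Lindeberg's replacement method for martingales; see \citet{bolt82} and \citet{rollin18}. Bounds for general Lipschitz test functions carry a logarithm, which Lemma \ref{lm:minorant}(iii) lets us avoid.

\begin{lemma}\label{lm:lindeberg}
Let $X_1,\dots,X_k$ be martingale differences with $|X_i|\le a$ and deterministic conditional variances $\varsigma_i^2$. For all $g,z\in\R$ and $s\ge0$,
\[
\Big|\E K\Big(g,z+\sum_iX_i,s\Big)-K\Big(g,z,\big(s^2+\textstyle\sum_i\varsigma_i^2\big)^{1/2}\Big)\Big|\le Ca .
\]
\end{lemma}
\begin{proof}
If $|g|\le a$, use $|K|\le|g|$. Otherwise put $z_i=z+\sum_{i'\le i}X_{i'}$ and $V_i=s^2+\sum_{i'>i}\varsigma_{i'}^2$. With $G$ independent of the $X_i$, the difference telescopes into
\[
\sum_{i=1}^k\E\big[K(g,z_{i-1}+X_i,\sqrt{V_i})-K(g,z_{i-1}+\varsigma_iG,\sqrt{V_i})\big].
\]
Given the past, $X_i$ and $\varsigma_iG$ have the same first two moments, and their third absolute moments are at most $2a\varsigma_i^2$. By Taylor's theorem and Lemma \ref{lm:minorant}(iii), the $i$-th term is at most $Ca\varsigma_i^2|g|(g^2+V_i)^{-3/2}$ in absolute value. Since $V_{i-1}-V_i=\varsigma_i^2\le g^2$, we have $g^2+V\le2(g^2+V_i)$ on $[V_i,V_{i-1}]$. The total is therefore at most
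\[
Ca\int_0^\infty|g|(g^2+V)^{-3/2}\,dV=2Ca.\qedhere
\]
\end{proof}

The second lemma makes a noise variable bounded and gives it a prescribed variance.

\begin{lemma}\label{lm:normalize}
Let $\zeta$ have mean zero and standard deviation $v$, let $\bar v\ge0$ and $R_0>0$, and put $s=\min\{\bar v,R_0\}$. From $\zeta$ and an independent uniform sign $\varepsilon$ one can construct $\tilde\zeta$ with mean zero, variance $s^2$, $|\tilde\zeta|\le4R_0$, and
\[
\E(\zeta-\tilde\zeta)^2\le C\big((v-\bar v)^2+\E[\zeta^2\bm1\{|\zeta|>R_0\}]\big).
\]
\end{lemma}
\begin{proof}
Put $\rho^2=\E[\zeta^2\bm1\{|\zeta|>R_0\}]$. Let $\zeta'$ be $\zeta\bm1\{|\zeta|\le R_0\}$ minus its mean, and let $v'=\Ln{\zeta'}$. Then $|\zeta'|\le2R_0$, $v'\le R_0$ and $\Ln{\zeta-\zeta'}\le\rho$. It follows that $|v'-s|\le|v'-\bar v|\le\rho+|v-\bar v|$.

If $v'>s/2$, set $\tilde\zeta=s\zeta'/v'$, so that $\Ln{\tilde\zeta-\zeta'}=|s-v'|$. Otherwise set $\tilde\zeta=s\varepsilon$, so that $\Ln{\tilde\zeta-\zeta'}\le s+v'\le3|s-v'|$. Both choices have the stated properties.
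\end{proof}

\begin{lemma}\label{lm:gauss}
If $\Psi$ is measurable and $|\Psi(y)|\le1+|y|$, then for $u\in\R$ and $a\in[0,1]$,
\[
|\E\Psi(u+aG)-\E\Psi(G)|\le C(|u|+1-a).
\]
\end{lemma}
\begin{proof}
The left side is at most $4+|u|$, which suffices if $|u|>1$ or $a<1/2$. On the rectangle $|u|\le1$, $1/2\le a\le1$, the gradient in $(u,a)$ of the $\mathcal N(u,a^2)$ density at $y$ has norm at most $C(1+y^2)e^{-(|y|-1)_+^2/2}$. This is integrable against $1+|y|$, so $\E\Psi(u+aG)$ is $C$-Lipschitz on the rectangle.
\end{proof}

\subsubsection{Progress in one coordinate}
Fix $t<T$ and a coordinate $j$. Put $g=[\nabla f(\x_t)]_j$, $z=[\bm z_t]_j$ and $R_0=\kappa\sigma d^{-1/2}B_\infty^{1/p}$, so that $dR_0/B_\infty=Q$.

\textbf{Blocks.} For $0\le m\le M:=\lfloor t/H\rfloor$, let $t_m=t-(m+1)H$ and $I_m=\{r\ge0:t_m<r\le t_m+H\}$. These blocks partition $\{0,\dots,t\}$ and occur in the time order $I_M,\dots,I_0$. Set
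\[
\alpha_m^2=\frac1N\sum_{r\in I_m}w_{t-r}^2,\qquad A_m^2=\sum_{m'<m}\alpha_{m'}^2,\qquad A=A_{M+1}\in(0,B_2^{-1/2}].
\]
Since $\beta_2^H\le e^{-1}$, we have $w_k\le e^{1-m}w_{k-(m-1)H}$ whenever $m\ge1$ and $k\ge mH$. Consequently, for $0\le m\le M$,
\begin{align}\label{eq:decay}
\max_{r\in I_m}\frac{w_{t-r}}N\le\frac{e^{1-m}}{B_\infty},\qquad A-A_m\le(A^2-A_m^2)^{1/2}\le e^{1-m}A .
\end{align}
The following variables are known before block $I_m$ begins:
\[
g_m=[\nabla f(\x_{t_m})]_j,\qquad s_{m,\ell}=\min\{[\bv_{t_m,\ell}]_j,R_0\},\qquad s_m=\Big(\frac1N\sum_\ell s_{m,\ell}^2\Big)^{1/2}.
\]

\textbf{Fixing the variances.} Enlarge the filtration so that each local step also reveals an independent uniform sign. For $r\in I_m$, apply Lemma \ref{lm:normalize} to $[\bz_{r,\ell}]_j$, conditionally on the past, with $\bar v=[\bv_{t_m,\ell}]_j$. This gives martingale differences $\tilde\zeta_{r,\ell}$, bounded by $4R_0$, with conditional variances $s_{m,\ell}^2$. Let
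\[
Y_m=\sum_{r\in I_m}\sum_\ell\frac{w_{t-r}}N\tilde\zeta_{r,\ell},\qquad U_m=\sum_{m'=m}^M\frac{Y_{m'}}{s_{m'}},\qquad U_{M+1}=0 .
\]
If $s_m=0$, then $Y_m=0$ and we read the quotient as $0$. Given the history before $I_m$, the variable $Y_m$ has mean zero and variance $\alpha_m^2s_m^2$. Thus \eqref{eq:decay} and summation by parts give
\begin{align}\label{eq:abel}
\Ln{U_m}\le e^{1-m}A,\qquad \sum_{m=0}^MY_m=s_0U_0+\sum_{m=1}^M(s_m-s_{m-1})U_m .
\end{align}

\textbf{Separating the gradient from the noise.} For $0\le m\le M+1$, define the random function
\[
D_m(g',s')=K(g',s'U_m,s'A_m)-K(g',0,s'A).
\]
Then $D_{M+1}\equiv0$ and $D_0(g_0,s_0)=\Phi(g_0,s_0U_0)-K(g_0,0,s_0A)$. We have the identity
\begin{align}\label{eq:telescope}
D_0(g_0,s_0)=\sum_{m=0}^M\big[D_m(g_m,s_m)-D_{m+1}(g_m,s_m)\big]+\sum_{m=1}^M\big[D_m(g_{m-1},s_{m-1})-D_m(g_m,s_m)\big].
\end{align}
The $m$-th term of the first sum equals
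\[
K(g_m,s_mU_{m+1}+Y_m,s_mA_m)-K\big(g_m,s_mU_{m+1},(s_m^2A_m^2+s_m^2\alpha_m^2)^{1/2}\big).
\]
Condition on the history before $I_m$. This fixes $g_m$, $s_m$, $U_{m+1}$ and the conditional variances of all increments of $Y_m$. By Lemma \ref{lm:lindeberg} and \eqref{eq:decay}, the expectation of the term is at most $Ce^{-m}R_0/B_\infty$ in absolute value.

We bound the second sum pathwise, so no independence is needed. By Lemma \ref{lm:minorant}(i), the function $\Psi(y)=\Phi(g_{m-1},s_{m-1}Ay)-\Phi(g_m,s_mAy)$ satisfies
\[
|\Psi(y)|\le C\Theta_m(1+|y|),\qquad\Theta_m:=|g_m-g_{m-1}|+A|s_m-s_{m-1}|.
\]
The $m$-th term equals $\E_G\Psi(U_m/A+(A_m/A)G)-\E_G\Psi(G)$. By Lemma \ref{lm:gauss}, its absolute value is at most $C\Theta_m(|U_m|/A+1-A_m/A)$. By Cauchy--Schwarz, \eqref{eq:decay} and \eqref{eq:abel}, the expectation of this bound is at most $Ce^{-m}\Ln{\Theta_m}$.

\textbf{Combining the estimates.} Define
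\begin{gather*}
E_1=\E|g-g_0|+\sum_{m=1}^Me^{-m}\Ln{g_m-g_{m-1}},\\
E_2=A\sum_{m=1}^Me^{-m}\Ln{s_m-s_{m-1}},\qquad E_3=\Big\|z-\sum_{m=0}^MY_m\Big\|_{L^2}.
\end{gather*}
Our bounds on \eqref{eq:telescope} give $|\E D_0(g_0,s_0)|\le C(E_1+E_2+R_0/B_\infty)$. Also, \eqref{eq:abel} gives $\E|z-s_0U_0|\le E_3+CE_2$. Using the Lipschitz property of $\Phi$ and $K$ to replace $(g_0,s_0U_0)$ by $(g,z)$, and then Lemma \ref{lm:minorant}(ii), we obtain
\begin{align}\label{eq:onecoord}
\E\Phi(g,z)\ge c\,\E\frac{g^2}{|g|+s_0A}-C\Big(E_1+E_2+E_3+\frac{R_0}{B_\infty}\Big).
\end{align}

\subsubsection{Bounding the error terms}
All quantities in \eqref{eq:onecoord} other than $R_0/B_\infty$ depend on $(t,j)$. We now sum over $j$ and average over $t$.

\textbf{Bounding $E_1$.} Gradients at most $H$ rounds apart differ by at most $2LhH\sqrt d$ in Euclidean norm. Cauchy--Schwarz over $j$ gives $\sum_jE_1\le CdLhH$.

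\textbf{Bounding $E_2$.} For $1\le m\le M$, the triangle inequality gives
\[
\sum_j(s_m-s_{m-1})^2\le\frac1N\sum_\ell\|\bv_{t-mH,\ell}-\bv_{t-mH-H,\ell}\|^2 .
\]
For a given $m$, this term is present only when $t\ge mH$. Cauchy--Schwarz over $(t,j)$ and the definition of $\omega$ then give $\frac1T\sum_{t,j}E_2\le C\omega\sqrt{d/B_2}$.

\textbf{Bounding $E_3$.} For $p<\infty$, Assumption \ref{as:noise} gives
\[
\sum_j\E\big[[\bz_{r,\ell}]_j^2\bm1\{|[\bz_{r,\ell}]_j|>R_0\}\big]\le d\Big(\frac{\kappa\sigma}{\sqrt d}\Big)^pR_0^{2-p}=\frac{dR_0^2}{B_\infty}.
\]
For $p=\infty$ the left side is zero. If $t-k\in I_m$, then $t_m=t-k-q_k$, where $q_k=(\lfloor k/H\rfloor+1)H-k$ lies in $[1,H]$ and does not depend on $t$. The variables $[\bz_{r,\ell}]_j-\tilde\zeta_{r,\ell}$ are martingale differences, so Lemma \ref{lm:normalize} yields
\[
\sum_jE_3^2\le C\sum_{k=0}^t\frac{w_k^2}{N^2}\sum_\ell\Big(\E\|\bv_{t-k,\ell}-\bv_{t-k-q_k,\ell}\|^2+\frac{dR_0^2}{B_\infty}\Big).
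\]
The average over $t$ is at most $C(\omega^2+dR_0^2/B_\infty)/B_2$. By Cauchy--Schwarz and $B_2\ge B_\infty$,
\[
\frac1T\sum_{t,j}E_3\le C\big(\omega\sqrt{d/B_2}+dR_0/B_\infty\big)=CQ'.
\]

\subsubsection{Convergence rate}
Since $\sum_js_0^2\le\sigma^2$, we have $\sum_js_0A\le S$. Cauchy--Schwarz over $t$, $j$ and the probability space gives
\[
\Av\sum_j\frac{g^2}{|g|+s_0A}\ge\frac{\Gamma^2}{\Gamma+S}.
\]
By Lemma \ref{lm:minorant}(i), $g\sign([\bu_{t+1}]_j)\ge\Phi(g,z)-C|[\bm e_t]_j|$. Combining this with \eqref{eq:onecoord}, the bounds on $E_1,E_2,E_3$, and the second part of \eqref{eq:descent}, we get
\[
\Av\langle\nabla f(\x_t),\sign(\bu_{t+1})\rangle\ge\frac{c\,\Gamma^2}{\Gamma+S}-C(\cE+Q').
\]
By Lemma \ref{lm:descent}, the left side is at most $2\cE+\theta\Gamma$. Hence, for a universal constant $C_1$,
\[
\Gamma^2\le C_1(\Gamma+S)(\cE+Q'+\theta\Gamma).
\]
If $\theta>1/(2C_1)$ or $Q'>S$, the theorem follows from \eqref{eq:classical}. Otherwise we absorb $C_1\theta\Gamma^2$ into the left side and solve the quadratic inequality, which gives
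\[
\Gamma\le C\big(\cE+Q'+\theta S+\sqrt{S(\cE+Q')}\big).
\]
In this case $Q'\le\sqrt{SQ'}=\min\{S,\sqrt{SQ'}\}$. Since $\cG(\x_t)\le2\|\nabla f(\x_t)\|_1$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:sgd}}
\begin{proof}
Let $\bz_{t,\ell}$ be the gradient noise at step $\ell=(k,i)$. Then $\bv_{t,\ell}=\bv_i(\x^{(i)}_{t,k})$, and we choose $\bv_{t,\ell}=\bv_i(\x_0)$ for $t<0$. The choice of $h$ gives $\Delta/(hT)=dLhH=\cE_0$. Put $\chi=\sqrt dL\gamma\tau$, so that $\chi\le1/32$ and $\chi(\delta+\sigma+S)\le\cE_0$.

\textbf{Bounding $b$.} We use the standard drift estimate. Let $P_{t,i}=\max_{k<\tau}\E\|\x^{(i)}_{t,k}-\x_t\|$, which is finite. Smoothness and orthogonality of the noise give
\[
P_{t,i}\le\gamma\tau\E\|\nabla f_i(\x_t)\|+\gamma\tau LP_{t,i}+\gamma\sqrt\tau\,\sigma .
\]
Let $P$ be the average of $P_{t,i}$ over $t<T$ and $i$. Using $\gamma\tau L\le1/2$ and (b),
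\begin{align}\label{eq:drift}
b\le\sqrt dLP\le2\chi(\Gamma+\delta+\sigma)\le2\chi\Gamma+2\cE_0 .
\end{align}
Then \eqref{eq:classical} gives $\Gamma\le32\cE_0+\Gamma/2+2S$, that is, $\Gamma\le64\cE_0+4S$. Since $H\le2/(1-\beta_2)$, this proves the claim without (c). It also gives $\chi\Gamma\le6\cE_0$. Returning to \eqref{eq:drift}, we get $\sqrt dLP\le14\cE_0$ and $\cE\le16\cE_0$.

\textbf{Bounding $\omega$.} Global steps have length at most $h\sqrt d$, so (c) gives $\omega^2\le2\sigma L(2P+hH\sqrt d)$. Since $\sqrt d\sigma/B_2\le Q$,
\[
\frac{d\omega^2}{B_2}\le\frac{2\sqrt d\,\sigma}{B_2}\big(2\sqrt dLP+dLhH\big)\le58\,Q\cE_0 .
\]
Thus $Q'\le5Q+4\cE_0$, and Theorem \ref{thm:generic} gives $\Gamma\le C(\cE_0+\sqrt{S\cE_0}+F)$.

Finally, $\sum_kw_k^2\le(1-\beta_1)^2+(1-\beta_2)\le2(1-\beta_2)$, so $H/B_2\le4/N$. Therefore $S\cE_0\le2d\sigma\sqrt{L\Delta/(NT)}$, and \eqref{eq:sgd} follows.
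\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\subsubsection{The instance}
We pair a coordinate that has rare spikes, in the manner of \citet{kari19}, with a coordinate that has symmetric noise. Set
\begin{gather*}
\varsigma=\frac\sigma{\sqrt d},\qquad\mu=\frac{2^{-15}}{NH},\qquad\Lambda=\varsigma\min\{\mu^{-1/2},\kappa\mu^{-1/p}\},\qquad s=\frac{\varsigma}{\sqrt{27NH}},\\
g=\min\Big\{\sqrt{L\Delta/d},\ \frac s{32},\ \frac{\sqrt{\Lambda\mu s}}8\Big\},\qquad a=\frac{32g}s .
\end{gather*}
Then $0<a\le1$ and $ag\le\Lambda\mu/2$. Let $\phi$ have minimum value $0$ and derivative $\phi'(y)=\min\{g,(g+Ly/2)_+\}$. Take $\x_0=\bm0$ and
\[
f(\x)=\sum_{j=1}^{\lfloor d/2\rfloor}\phi(ax_{2j-1}+x_{2j}),\qquad f_i(\x,\bxi)=f(\x)+\langle\bxi,\x\rangle .
\]
The coordinates of $\bxi$ are independent. The odd ones have the law of $\Lambda(\mathrm{Bernoulli}(\mu)-\mu)$, and the even ones are uniform on $[-\varsigma,\varsigma]$.

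The function $f$ is convex, and it is $L$-smooth because $(1+a^2)L/2\le L$. Its initial gap is $\lfloor d/2\rfloor g^2/L\le\Delta$. Each noise coordinate has mean zero, variance at most $\varsigma^2$ and $L^p$ norm at most $\kappa\varsigma$, so (a) holds. Conditions (b) and (c) are trivial, and the stochastic gradients are bounded.

\subsubsection{The signs in one pair}
Fix $t$. Let $W=\sum_{k\le t}w_k$ and $\pi_k=w_k/W$ for $k\le t$. Summing a geometric series gives
\[
\sum_{k=1}^t\sqrt{w_k}\le2\sqrt{H\beta_1}\,(1-\beta_2^{t/2})\le2\sqrt{H\beta_1(1-\beta_2^t)}\le2\sqrt{HW}.
\]
H\"older's inequality gives $1\le(\sum_k\sqrt{\pi_k})^2\sum_k\pi_k^2$. Hence
\begin{align}\label{eq:weights}
\sum_k\sqrt{\pi_k}\le3\sqrt H,\qquad\sum_k\pi_k^2\ge\frac1{9H}.
\end{align}
Fix a pair $(2j-1,2j)$. Let $J_r\sim\mathrm{Binomial}(N,\mu)$ count the spikes of its odd coordinate in round $r$. Let $\bar\xi_r$ be the mean of the $N$ noise values of its even coordinate in that round, and put $Z_t=\sum_k\pi_k\bar\xi_{t-k}$. Since $\phi'\le g$ everywhere, the following bounds hold wherever the local iterates lie:
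\[
\frac{[\bu_{t+1}]_{2j-1}}{\tau W}\le-\frac{\Lambda\mu}2+\frac\Lambda N\sum_k\pi_kJ_{t-k},\qquad\frac{[\bu_{t+1}]_{2j}}{\tau W}\le g+Z_t .
\]

The odd coordinate is negative outside the event $\mathcal A_t=\{\sum_k\pi_kJ_{t-k}\ge N\mu/2\}$. By \eqref{eq:weights},
\[
\Pr(\mathcal A_t)\le\sum_k\E\min\Big\{1,\frac{2\pi_kJ_{t-k}}{N\mu}\Big\}\le\sum_k\min\{N\mu,2\pi_k\}\le3\sqrt{2N\mu H}\le\frac1{32}.
\]

For the even coordinate, $\sign([\bu_{t+1}]_{2j})\le\sign(Z_t)+2\cdot\bm1\{|Z_t|\le g\}$. As a sum of independent uniform variables, $Z_t$ has a log-concave density, and its variance is at least $s^2$ by \eqref{eq:weights}. A log-concave density on $\R$ with mean zero and variance one is bounded by one \citep[Lemma 5.5]{lv07}. Therefore $\Pr(|Z_t|\le g)\le2g/s=a/16$.

\subsubsection{The floor}
Let $y_t=a[\x_t]_{2j-1}+[\x_t]_{2j}$, $h_t=\eta_t\gamma_t$ and $V_t=2a\bm1_{\mathcal A_t}+2\cdot\bm1\{|Z_t|\le g\}$. The estimates above give $\E V_t\le a/4$ and
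\[
y_t\ge\sum_{r<t}h_r(a-V_r)-\sum_{r<t}h_r\sign(Z_r).
\]
By Markov's inequality, the first sum is nonnegative with probability at least $3/4$. Negating all the uniform variables negates the second sum, so it is nonpositive with probability at least $1/2$. Thus $\Pr(y_t\ge0)\ge1/4$, and on this event $[\nabla f(\x_t)]_{2j}=g$. Summing over the pairs,
\[
\E\|\nabla f(\x_t)\|_1\ge\lfloor d/2\rfloor\,g/4\ge dg/12 .
\]
Since $B\le NH\le2B$, we have $s\ge c\varsigma B^{-1/2}$ and $\Lambda\mu\ge c\varsigma\min\{B^{-1/2},\kappa B^{-1+1/p}\}$. Hence $dg\ge c\min\{\sqrt{dL\Delta},F_p(B)\}$. \qed

\subsection{Necessity of a continuity condition}
In the setting below, \eqref{eq:sgd} would give an error $O(\sigma\tau^{-3/4})$ for large $T$. The proposition therefore shows that (c) cannot be removed from that bound.

\begin{proposition}\label{prop:continuity}
Let $d=n=1$, $\beta_1=\beta_2=\lambda=0$, $\tau\ge16$ and $\Delta=\sigma^2/L$. For every $\eta>0$ and $0<\gamma\le1/(L\tau)$, there is an instance satisfying Assumption \ref{as:smooth}, (a) and (b), with $p=\infty$ and $\kappa=1$, such that $\E|f'(x_t)|\ge\sigma/(96\sqrt\tau)$ for all $t$.
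\end{proposition}
\begin{proof}
Let $J=\lfloor\sqrt\tau/4\rfloor\ge\sqrt\tau/8$. Choose $\sigma'\in[\sigma/2,\sigma]$ and $g\in[\frac{\sigma J}{8\tau},\frac{\sigma J}{4\tau}]$ so that $\gamma\sigma'$, $\gamma g$ and $h$ are linearly independent over $\mathbb Q$. Take $x_0=0$ and $f'(x)=\min\{g,(g+L(x+2\gamma\tau\sigma))_+\}$. The initial gap is $g^2/(2L)+2\gamma\tau\sigma g\le\Delta$.

The finitely many points $\gamma(\sigma'j-gk)$, with integers $-\tau\le j\le J$ and $0\le k\le\tau$, are distinct modulo $h$. So there is a smooth $h$-periodic function $v:\R\to[0,1]$ that equals $0$ at those with $j=J$ and equals $1$ at the others. Use the stochastic gradient $f'(x)-\sigma'\varepsilon v(x)$, where $\varepsilon$ is a uniform sign.

Suppose that $x_t$ is a nonnegative multiple of $h$. The local iterates then stay where $f'=g$, and they equal $x_t+\gamma(\sigma'j_k-gk)$, where $j_k$ is a simple random walk started at $0$ and absorbed at $J$. By the reflection principle, the probability of no absorption within $\tau$ steps equals the probability that a free walk ends in $[-J,J)$. This is at most $J/\sqrt\tau\le1/4$. If the walk is absorbed, then $u_{t+1}=\tau g-\sigma'J<0$ and $x_{t+1}=x_t+h$.

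Thus, while it is nonnegative, $x_t/h$ rises by one with conditional probability at least $3/4$, and it never falls by more than one. By the gambler's ruin formula, it stays nonnegative forever with probability at least $2/3$. Hence $\E|f'(x_t)|\ge2g/3\ge\sigma/(96\sqrt\tau)$.
\end{proof}

\end{document}
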